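# Characterising Consistency of Graph-Like Justifications: A Criterion and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Justification theory gives semantics to rule-based languages by evaluating the branches of explanations. Such a semantics should be consistent: the best explanations of a fact and of its negation should have opposite values. For graph-like explanations, a sufficient condition on the branch evaluation is known for finite systems, but the general problem has remained open.

We make three contributions, all for evaluations that respect negation. The first is a necessary and sufficient criterion for every rule set over a given dependency graph to be consistent with its complement. It covers all evaluations on finite graphs, and semicontinuous evaluations on finitely branching graphs. For Borel evaluations in this range, it also tells exactly when graphs and trees are equally powerful.

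The second is that no comparable criterion exists without semicontinuity. On a fixed countable fact space, consistency of an arithmetical evaluation on all finitely branching complementary frames is $\Pi^1_3$-complete. For one explicit monotone and selective evaluation it is independent of ZFC, provided ZFC is consistent.

The third concerns finite graphs, with evaluations given by circuits. If only complementary frames are considered and a fact may depend on its own negation, the problem is $\Pi^p_3$-complete, whereas our criterion is in $\Pi^p_2$.

## 1 Introduction

In justification theory (Denecker 1993; Denecker et al. 2015), a fact holds when it has a good explanation. An explanation, or *justification*, is assembled from rules, and a *branch evaluation* judges the paths through it. Varying the evaluation yields the supported, Kripke-Kleene, stable and well-founded semantics of logic programs. It also yields many new candidate semantics.

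Not every candidate is acceptable. When a fact has no good justification, one expects a justification of its negation to say why. Determining which evaluations guarantee this is the *consistency problem*. Marynissen et al. (2018) proved consistency of graph-like justifications for the four evaluations above. Marynissen et al. (2020) used games to show that monotone and selective evaluations are consistent on finite systems. They proposed extending this to infinite systems, if necessary with a stronger notion of selectivity. Marynissen and Bogaerts (2022) studied tree-like justifications and left the graph-like problem open.

The known characterisations of positional games do not settle it. Their necessity proofs use arenas in which a colour labels many positions. A graph-like justification contains each fact once, and an evaluation need not treat any two facts alike. We therefore regard an evaluation as a subset of a product space, with one coordinate per fact. Our contributions are the following.

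- We prove that a closed or open subset of a product of finite sets determines all games on that product exactly when it has no nontrivial antipodally symmetric cube (Theorem 4.4). This extends a theorem of Lawrence (1983) to infinite products.
- We deduce an exact criterion for consistency of all rule sets over a finitely branching dependency graph, for semicontinuous evaluations (Theorem 5.3). On finite graphs every evaluation is semicontinuous. The criterion admits semantics that no monotone evaluation induces.
- We turn every $\Pi^1_3$ sentence into a monotone, selective, arithmetical evaluation that is consistent on all complementary frames of a countable fact space exactly when the sentence is true (Theorem 6.3). Hence no $\Sigma^1_3$ strengthening of selectivity is exact on infinite systems.
- We show that on finite graphs where a fact can depend on its own negation, consistency of the complementary frames alone has no $\Pi^p_2$ criterion, unless the polynomial hierarchy collapses (Theorem 6.5).

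The longer proofs are in Appendix A.

## 2 Justification systems

We follow Marynissen et al. (2020) and work in ZFC. A *fact space* is a set $\mathcal F$ containing the logical facts $\mathbf f<\mathbf u<\mathbf t$. It has an involution ${\sim}$ that swaps $\mathbf t$ and $\mathbf f$ and fixes only $\mathbf u$. It is partitioned into *defined* facts $\mathcal F_d$ and *open* facts $\mathcal F_o$. Both parts are closed under ${\sim}$, and logical facts are open. An *interpretation* is a map $\mathcal I:\mathcal F\to\{\mathbf f,\mathbf u,\mathbf t\}$ that commutes with ${\sim}$ and fixes the logical facts.

A *branch* is an infinite sequence of defined facts, or a finite nonempty one followed by an open fact. A *branch evaluation* $\mathcal B$ maps branches to facts. **Throughout, evaluations respect negation:** $\mathcal B({\sim}\mathbf b)={\sim}\mathcal B(\mathbf b)$. Given $\mathcal I$, the *value* of $\mathbf b$ is $v(\mathbf b)=\mathcal I(\mathcal B(\mathbf b))$. We call $\mathcal B$ *Borel* if all sets $\{\mathbf b: v(\mathbf b)\ge\ell\}$ are Borel in the prefix topology.

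**Definition 2.1.** A *rule set* $R$ on $D\subseteq\mathcal F_d$ consists of rules $y\leftarrow A$ with head $y\in D$ and nonempty body $A\subseteq D\cup\mathcal F_o$, at least one for each $y\in D$. A *justification frame* is a rule set on $\mathcal F_d$.

A *graph-like justification* $\sigma$ chooses a body $\sigma(y)$ for each $y\in D$. Its branches are those whose steps $y\to z$ all satisfy $z\in\sigma(y)$. The *graph-like supported value* of $x\in D$ is
$$\mathrm{SV}^R_g(x,\mathcal I)=\max_\sigma\ \min\{v(\mathbf b):\mathbf b\text{ is a branch of }\sigma\text{ from }x\}.$$
In a *tree-like* justification, the chosen body may depend on the path followed so far. This gives $\mathrm{SV}^R_t$.

The usual locally complete justifications are the reachable parts of these objects and give the same values.

A *transversal* of a family of sets is a set meeting every member. A set that meets every transversal contains a member, since otherwise its complement would be a transversal.

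The *complement* $R^*$ is the rule set on ${\sim}D$ with the rules ${\sim}y\leftarrow{\sim}C$, where $C$ is obtained by selecting one element from each body of $y$. As in Marynissen and Bogaerts (2022), a frame is *complementary* if every body of $R$ contains a body of $R^*$ with the same head, and conversely. In that case $R$ and $R^*$ have the same supported values.

**Definition 2.2.** A rule set $R$ on $D$ is *consistent* (with its complement) if
$$\mathrm{SV}^{R^*}_g({\sim}x,\mathcal I)={\sim}\mathrm{SV}^R_g(x,\mathcal I)$$
for all $x\in D$ and all $\mathcal I$.

For complementary frames this is the usual consistency property. If $D\cap{\sim}D=\emptyset$, then $R\cup R^*$ is a complementary frame, after adding $z\leftarrow\mathbf u$ for any remaining defined facts $z$. This frame is consistent exactly when $R$ is.

A *refutation* $\tau$ chooses for each $y\in D$ a transversal $\tau(y)\subseteq D\cup\mathcal F_o$ of the bodies of $y$. Its branches, and tree-like refutations, are defined as for justifications. Up to redundant elements, a refutation is a negated justification in $R^*$. Therefore
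$${\sim}\mathrm{SV}^{R^*}_g({\sim}x,\mathcal I)=\min_\tau\ \max\{v(\mathbf b):\mathbf b\text{ is a branch of }\tau\text{ from }x\}.$$

The next lemma collects what we need from the game translation of Marynissen et al. (2020, Section 5).

**Lemma 2.3.** *Let $R$ be a rule set.*

1. *$R$ is consistent if and only if, for all $x$, $\mathcal I$ and $\ell\in\{\mathbf u,\mathbf t\}$, either some graph-like justification has only branches of value $\ge\ell$ from $x$, or some refutation has only branches of value $<\ell$ from $x$.*
2. *If $R$ is consistent, graph-like and tree-like supported values agree, both for $R$ and for $R^*$. If $\mathcal B$ is Borel, the converse holds.*

*Proof.* A justification and a refutation, tree-like or not, share a branch from $x$. Hence
$$\mathrm{SV}^R_g(x,\mathcal I)\le \mathrm{SV}^R_t(x,\mathcal I)\le{\sim}\mathrm{SV}^{R^*}_t({\sim}x,\mathcal I)\le{\sim}\mathrm{SV}^{R^*}_g({\sim}x,\mathcal I).$$
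This gives (1) and the first half of (2). Now consider the game in which one player picks bodies and aims for a value $\ge\ell$, while the other picks their elements. Winning strategies yield tree-like justifications and refutations, respectively. For Borel $\mathcal B$ the game is determined (Martin 1975), so the middle inequality is an equality. ∎

Marynissen and Bogaerts (2022) state the middle equality for all evaluations. We do not use that statement, because a non-Borel evaluation can encode an undetermined game.

## 3 Research questions

We recall the two conditions of Marynissen et al. (2020), each required under every interpretation.

- $\mathcal B$ is *monotone* if $v(\mathbf b_1)\le v(\mathbf b_2)$ implies $v(p\mathbf b_1)\le v(p\mathbf b_2)$, for all branches $\mathbf b_1,\mathbf b_2$ from a common fact and all paths $p$ leading to it.
- $\mathcal B$ is *selective* if the following holds for every path $p$ leading to a fact $x$, all sets $M_1,M_2$ of loops at $x$, and every set $K$ of branches from $x$. The value of each branch in $p(M_1\cup M_2)^*K\cup p(M_1\cup M_2)^\omega$ lies between the values of two branches in $pM_1^\omega\cup pM_2^\omega\cup pK$.

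Together these suffice for consistency of finite systems. Two questions remain.

> **Research question 1:** which condition on branches is both necessary and sufficient for consistency, and for graph-like and tree-like justifications to be equally powerful?

> **Research question 2:** can a condition of this kind be exact for arbitrary evaluations on infinite systems?

The following graph is used for both. The *ladder* has facts $h_n$ and $y_{n,e}$, for $n\in\omega$ and $e\in\{0,1\}$, and steps
$$h_n\to y_{n,e}\to h_{n+1}.$$
A path along the ladder *reads* one bit $e$ at each level $n$.

## 4 Games on products

Let $(A_i)_{i\in N}$ be any family of finite nonempty sets, and give $\Omega=\prod_iA_i$ the product topology.

**Definition 4.1.** A *box* is a product $B=\prod_iB_i$ with $\emptyset\ne B_i\subseteq A_i$. It is a *cube* if $|B_i|\le2$ for all $i$. A coordinate of a cube is *free* if $|B_i|=2$. The *antipodal map* of a cube swaps the two values in every free coordinate.

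**Definition 4.2.** A *game* $U$ assigns to each $i$ a nonempty family $U_i$ of nonempty subsets of $A_i$. Let $L\subseteq\Omega$.

- Player $\mathbf T$ *wins* if $\prod_iB_i\subseteq L$ for some $B_i\in U_i$.
- Player $\mathbf F$ *wins* if $\prod_iC_i$ is disjoint from $L$ for some transversals $C_i\subseteq A_i$ of the $U_i$.

The game is *undecided* if neither wins. The set $L$ is *determined* if no game is undecided.

The players cannot both win, since their boxes would intersect. Three kinds of coordinate are especially simple. Coordinate $i$ is *fixed* if $U_i=\{\{a\}\}$. It is *owned by $\mathbf T$* if $U_i$ consists of two or more singletons. It is *owned by $\mathbf F$* if $U_i$ consists of one set with two or more elements. If all coordinates are of these kinds, a player wins by setting their own coordinates so that the opponent's do not matter.

**Definition 4.3.** $L$ is *totally asymmetric* if, whenever $L\cap Q$ is invariant under the antipodal map of a cube $Q$, it is empty or equal to $Q$.

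For example, $\{00,11\}\subseteq\{0,1\}^2$ is not totally asymmetric. If each player owns one coordinate, the game is matching pennies, which is undecided. For closed and open sets, such symmetry is the only obstruction.

**Theorem 4.4.** *A closed or open set $L\subseteq\Omega$ is determined if and only if it is totally asymmetric.*

For $\Omega=\{0,1\}^n$ this is Lawrence's (1983) characterisation of lopsided sets. Compactness alone does not extend it, since the symmetric cubes found in successive finite projections need not fit together. Instead, the proof minimises the number of coordinates owned by $\mathbf F$, and then the box in which the game is played. The resulting box is a symmetric cube, possibly of infinite dimension.

Some topological hypothesis is needed. The set of eventually constant sequences in $2^\omega$ is not totally asymmetric, yet it is determined. If $\mathbf F$ owns infinitely many coordinates, $\mathbf F$ wins by alternating. Otherwise $\mathbf T$ wins if the fixed coordinates allow an eventually constant sequence, and $\mathbf F$ wins if they do not.

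## 5 Consistency of finitely branching systems

**Choices.** A *finitely branching dependency graph* $G$ on $D\subseteq\mathcal F_d$ assigns to each $y\in D$ a finite nonempty set $G(y)\subseteq D\cup\mathcal F_o$. A rule set on $D$ is *over $G$* if all bodies of $y$ are subsets of $G(y)$.

A *choice* is an element $s$ of $\Omega_G=\prod_{y\in D}G(y)$. It determines the *positional* branch $\mathbf b_{s,x}=x\to s(x)\to s(s(x))\to\cdots$. For $x\in D$, an interpretation $\mathcal I$ and $\ell\in\{\mathbf u,\mathbf t\}$, put
$$L(x,\mathcal I,\ell)=\{s\in\Omega_G: v(\mathbf b_{s,x})\ge\ell\}.$$

**Definition 5.1.** $\mathcal B$ is *semicontinuous on $G$* if each $L(x,\mathcal I,\ell)$ is open or closed.

If $D$ is finite, every evaluation is semicontinuous. The supported, Kripke-Kleene and stable evaluations are semicontinuous on every $G$. Under each of them, a branch from $x$ either has its value settled by a finite prefix or receives a default that depends only on $x$. The well-founded evaluation need not be semicontinuous on an infinite graph.

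**Definition 5.2.** $\mathcal B$ is *bounded on $G$* if, for every $\mathcal I$ and every branch $\mathbf b$ of $G$, there are positional branches $\mathbf b_*,\mathbf b^*$ with the same start as $\mathbf b$, using only steps of $\mathbf b$, such that
$$v(\mathbf b_*)\le v(\mathbf b)\le v(\mathbf b^*).$$
It is *asymmetric on $G$* if each $L(x,\mathcal I,\ell)$ is totally asymmetric.

Asymmetry concerns two choices $s,s'$ at a time. Let $s_Z$ follow $s'$ on $Z\subseteq D$ and $s$ elsewhere. The condition says that if the branches of $s_Z$ and $s_{D\setminus Z}$ from $x$ always fall on the same side of $\ell$, then the branches of all the $s_Z$ fall on one side. Neither condition mentions rules or justifications.

**The criterion.** We can now answer the first question for semicontinuous evaluations.

**Theorem 5.3.** *Let $G$ be a finitely branching dependency graph on $D$, and let $\mathcal B$ be semicontinuous on $G$. The following are equivalent.*

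1. *Every rule set over $G$ is consistent.*
2. *$\mathcal B$ is bounded and asymmetric on $G$.*

*If $\mathcal B$ is Borel, they are also equivalent to:*

3. *For every rule set $R$ over $G$, graph-like and tree-like supported values agree for $R$ and for $R^*$.*

*Proof.* Rule sets over $G$ are exactly the games on $\Omega_G$, with $U_y$ the set of bodies of $y$.

Assume (2), and fix $R,x,\mathcal I,\ell$. By Theorem 4.4, one player wins for $L=L(x,\mathcal I,\ell)$. A win of $\mathbf T$ is a justification $\sigma$ with $\prod_y\sigma(y)\subseteq L$. For any branch $\mathbf b$ of $\sigma$ from $x$, the branch $\mathbf b_*$ equals $\mathbf b_{s,x}$ for some $s$ in this box. So $v(\mathbf b)\ge v(\mathbf b_*)\ge\ell$. Likewise, using $\mathbf b^*$, a win of $\mathbf F$ is a refutation whose branches from $x$ all have value $<\ell$. Lemma 2.3 gives (1).

Assume (1). The justification or refutation given by Lemma 2.3 yields a winning box. So each $L(x,\mathcal I,\ell)$ is determined, and Theorem 4.4 gives asymmetry.

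For boundedness, take a branch $\mathbf b$ from $x$. Let $H(y)$ be the set of successors of $y$ on $\mathbf b$, or $G(y)$ if $y$ does not occur on $\mathbf b$. The rule set $\{y\leftarrow H(y)\}$ has one justification, which has $\mathbf b$ as a branch. Its minimal refutations are the choices $s\in\prod_yH(y)$. Consistency therefore gives such an $s$ with $v(\mathbf b_{s,x})\le v(\mathbf b)$. The rule set $\{y\leftarrow\{z\}:z\in H(y)\}$ gives $\mathbf b^*$ in the same way.

The equivalence with (3) is Lemma 2.3(2). ∎

If $D\cap{\sim}D=\emptyset$, statement (1) says precisely that all the complementary frames $R\cup R^*$ are consistent. For general $D$, it implies consistency of the complementary frames over $G$, but it also covers rule sets in which the rules for $y$ and ${\sim}y$ are unrelated. Theorem 6.5 shows that this difference matters.

**Comparison with monotonicity.** Monotonicity is not necessary, even if the evaluation may be replaced by one with the same supported values.

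**Example 5.4.** Let $G$ consist of the first four levels of the ladder, with $h_4$ made open. A branch from $h_0$ reading $e_0e_1e_2e_3$ is mapped to $\mathbf t$ if $(e_0\wedge e_2)\vee(e_1\wedge e_3)$ holds, and to $\mathbf f$ otherwise. Branches of $G$ from other facts are mapped to $\mathbf u$.

All branches of $G$ are positional, so this evaluation is bounded. It is asymmetric because the formula is increasing and the least and greatest points of a cube are antipodal. Hence every rule set over $G$ is consistent.

An evaluation with the same supported values gives the same value to each branch of $G$, as rule sets with one singleton body per fact show. After the prefix $10$, the tail $10$ is strictly better than the tail $01$. After the prefix $01$, it is strictly worse. So no such evaluation is monotone.

## 6 Limits of consistency criteria

We now drop semicontinuity. Let $\mathcal F_\infty$ be the fact space whose defined facts are the ladder facts and their complements, and whose open facts are $\mathbf t,\mathbf f,\mathbf u$. We call an evaluation on $\mathcal F_\infty$ *arithmetical* if it takes logical facts as values and its three preimages are defined by arithmetical formulas. An *index* is a code for these formulas.

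**From sets of sequences to evaluations.** A set $L\subseteq2^\omega$ is a *tail set* if it is invariant under changing finitely many bits. For a tail set $L$, define $\mathcal B_L$ as follows.

- A finite branch is mapped to its last element.
- A branch that eventually follows the ladder forever, reading a tail of a member of $L$ at the corresponding levels, is mapped to $\mathbf t$. Its negation is mapped to $\mathbf f$.
- Every other branch is mapped to $\mathbf u$.

On branches with finitely many distinct facts, $\mathcal B_L$ is the Kripke-Kleene evaluation.

**Proposition 6.1.** *For every tail set $L$, the evaluation $\mathcal B_L$ is monotone and selective. If $L$ is determined, every rule set in $\mathcal F_\infty$ is consistent under $\mathcal B_L$. Otherwise, some rule set over the ladder is inconsistent.*

**From sentences to sets of sequences.** A $\Pi^1_3$ sentence has the form $\forall\alpha\,\exists\beta\,\forall\gamma\,\Theta$, with variables ranging over $2^\omega$ and $\Theta$ arithmetical. Consistency has this shape too: for every rule set there is a justification or refutation all of whose branches are good. The next result shows that none of the three quantifiers can be removed.

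**Proposition 6.2.** *From a $\Pi^1_3$ sentence $\varphi$ one can compute a definition of a tail set $L_\varphi$, as a Boolean combination of three $\Sigma^0_2$ tail sets, such that ZFC proves: $L_\varphi$ is determined if and only if $\varphi$.*

It is easy to design one game in which $\mathbf T$ must supply $\beta$ and $\mathbf F$ must supply $\gamma$. The difficulty is that all other games must be decided as well. A game might leave $\mathbf T$ just two wrong candidates for $\beta$, each needing a different reply, which is matching pennies. We prevent this with a code for $\beta$ in which every cube offering two candidates offers all of them.

**Theorem 6.3.** *From a $\Pi^1_3$ sentence $\varphi$ one can compute an index of a monotone and selective arithmetical evaluation on $\mathcal F_\infty$ for which ZFC proves the following equivalent.*

1. *$\varphi$ holds.*
2. *Every complementary frame on $\mathcal F_\infty$ is consistent.*
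3. *Every frame $R\cup R^*$ with $R$ over the ladder is consistent.*
4. *Graph-like and tree-like supported values agree in every complementary frame on $\mathcal F_\infty$.*

*Proof.* Take $\mathcal B_{L_\varphi}$. Propositions 6.1 and 6.2 give the equivalence of (1), (2) and (3). The evaluation is Borel, so Lemma 2.3 gives the equivalence of (2) and (4). ∎

The rule sets $R$ in (3) are logic programs without negation or cycles, with at most two atoms per body.

**Consequences for criteria.** Call a frame *finitely branching* if it is over a finitely branching dependency graph.

**Corollary 6.4.**

1. *The set of indices of arithmetical evaluations that are consistent on all finitely branching complementary frames on $\mathcal F_\infty$ is $\Pi^1_3$-complete.*
2. *No $\Sigma^1_3$ property of indices agrees with this consistency property on all monotone and selective arithmetical evaluations.*
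3. *If ZFC is consistent, there is an explicit monotone and selective arithmetical evaluation for which ZFC neither proves nor refutes this property.*

*Statements (2) and (3) also hold for consistency on all complementary frames on $\mathcal F_\infty$.*

*Proof.* Finitely branching frames, their justifications and refutations, and branches are all coded by reals. That an index defines an evaluation respecting negation is $\Pi^1_1$. So Lemma 2.3(1) gives the upper bound, and Theorem 6.3 gives hardness. A property as in (2) would make every $\Pi^1_3$ set of integers $\Sigma^1_3$, contradicting the hierarchy theorem (Moschovakis 2009).

For (3), let $\varphi$ say that every real is constructible. This sentence is $\Pi^1_3$. It holds in Gödel's constructible universe and fails after adding a Cohen real (Jech 2003). ∎

For arithmetical evaluations, monotonicity, selectivity, boundedness and asymmetry are all $\Pi^1_2$ properties. (In selectivity, it suffices to consider $|K|\le1$.) Corollary 6.4 excludes every exact criterion of this logical form, and even those with one more existential quantifier over reals in front. In this sense the answer to the second question is no.

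**Complementary pairs in finite systems.** A complementary frame cannot vary the rules for $y$ and ${\sim}y$ independently. When both facts lie on one branch, this already obstructs simple criteria in the finite case.

A *circuit instance* consists of a finite dependency graph $G$ on $\mathcal F_d$, with $|G(y)|\le2$ and $G({\sim}y)={\sim}G(y)$, together with a Boolean circuit. The circuit reads a fixed number of initial facts of a branch and outputs a logical fact. It specifies the evaluation on branches starting in one fact of each complementary pair, and negation determines the rest.

**Theorem 6.5.** *For circuit instances, deciding whether all rule sets over $G$ are consistent is in $\Pi^p_2$. Deciding whether all complementary frames over $G$ are consistent is $\Pi^p_3$-complete.*

## 7 Conclusion

For semicontinuous evaluations on finitely branching graphs, and so for all evaluations on finite graphs, boundedness and asymmetry characterise consistency of all rule sets. For arithmetical evaluations on a countable fact space, consistency on all finitely branching complementary frames is as complex as its definition.

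The evaluations behind this lower bound are artificial and inspect the identity of facts. They cast no doubt on the standard semantics, and they leave room for sufficient conditions and for exact criteria on restricted classes. We have no exact criterion for infinitely branching graphs, or for a class that includes the well-founded evaluation on all infinite graphs.

Positional determinacy has been characterised in several settings: on finite arenas by Gimbert and Zielonka (2005), and on infinite arenas by Colcombet and Niwiński (2006), Grädel and Walukiewicz (2006), Casares and Ohlmann (2024), and Berthon and Le Roux (2026). All of these allow a colour to occur at many positions.

The closest earlier work on the combinatorial side concerns lopsided, or ample, sets (Lawrence 1983; Bandelt et al. 2006). Maat (2025) showed that the winning strategies of parity and mean payoff games with binary choices form lopsided sets. Chepoi and Maat (2026) developed ample sets in finite products, extended the result on mean payoff games, and showed that ampleness can be tested on cubes. For finite products, Theorem 4.4 is a game-theoretic counterpart of these characterisations. What we add is its infinite version, the equivalence with consistency, and the lower bounds. Using projective completeness to exclude a characterisation follows the example of Todorčević and Vidnyánszky (2021).

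## Appendix A. Proofs

### A.1 Proof of Theorem 4.4

The first lemma parallels the cube test of Chepoi and Maat (2026). Its last step is Shapley's (1964) argument about $2\times2$ submatrices.

**Lemma A.1.** *If $N$ is finite and $L$ is not determined, there is an undecided game in which each coordinate is fixed, or is owned by a player who has two values to choose from.*

*Proof.* Say that a box $B$ *carries* $U$ if the members of each $U_i$ are subsets of $B_i$. Take a minimal box $B$ carrying an undecided game $U$. Write $U[i{:}a]$ for the game with coordinate $i$ fixed to $a$.

For a coordinate $i$, let $P$ be the set of $a\in B_i$ such that $\mathbf T$ wins $U[i{:}a]$.

- If $P$ contains some $E\in U_i$, replace $U_i$ by $\{E\}$. A win of $\mathbf T$ would win $U$. A win of $\mathbf F$ would win $U[i{:}a]$ for some $a\in P$.
- Otherwise $B_i\setminus P$ is a transversal of $U_i$. Replace $U_i$ by the singletons of $B_i\setminus P$. A win of $\mathbf F$ would win $U$. A win of $\mathbf T$ would win $U[i{:}a]$ for some $a\notin P$.

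Either way the new game is undecided, and by minimality it still uses all of $B_i$. After doing this for each coordinate in turn, every $i$ with $|B_i|\ge2$ is owned by a player. Both players own a coordinate, since one-player games are decided.

Let $\mathbf F$ own $i$ and let $\mathbf T$ own $j$. For $a\in B_i$, let $P_a$ be the set of $c\in B_j$ such that $\mathbf T$ wins $U[i{:}a][j{:}c]$. By minimality $U[i{:}a]$ is decided. A win of $\mathbf F$ there would win $U$, so $\mathbf T$ wins it and $P_a\ne\emptyset$. Dually, $\mathbf F$ wins each $U[j{:}c]$, so $\bigcap_aP_a=\emptyset$.

The sets $P_a$ therefore do not form a chain. Choose $a_1,a_2$ and
$$c_1\in P_{a_1}\setminus P_{a_2},\qquad c_2\in P_{a_2}\setminus P_{a_1}.$$
Restrict $i$ to $\{a_1,a_2\}$ and $j$ to $\{c_1,c_2\}$. A win of $\mathbf T$ using $c_k$ would put $c_k$ in both sets. A win of $\mathbf F$ using $a_k$ would give $c_k\notin P_{a_k}$. So the restricted game is undecided, and minimality gives $|B_i|=|B_j|=2$. ∎

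A *$Y$-cube* is a cube whose set of free coordinates is $Y$, and an *edge* is a cube with one free coordinate. Let $B$ be a box with $|B_i|=2$ for all $i\in Y$. We say that $L$ *shatters* $Y$ in $B$ if every element of $\prod_{i\in Y}B_i$ extends to a point of $L\cap B$. It *strongly shatters* $Y$ in $B$ if $L\cap B$ contains a $Y$-cube.

**Lemma A.2.** *Let $K$ be a closed subset of a cube $Q$, and let $Y$ be a finite set of $d\ge1$ free coordinates. Assume:*

*(i) in every subcube of $Q$, each set of fewer than $d$ coordinates that $K$ shatters is strongly shattered;*

*(ii) $K$ shatters $Y$ in $Q$, but in no proper subcube.*

*Then $K$ is invariant under the antipodal map of $Q$.*

*Proof.* We use induction on $d$. Fix $i\in Y$ and put $Y_0=Y\setminus\{i\}$. By (i), each of the two halves of $Q$ along $i$ contains a $Y_0$-cube of $K$. Two such cubes from opposite halves span a subcube in which $Y$ is shattered. By (ii) they span $Q$, so they are antipodal. Hence $K$ contains exactly two $Y_0$-cubes, $C$ and its antipode $C'$. For $d=1$ these are the only points of $K$, and we are done.

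Let $d\ge2$. Every free coordinate $k$ lies in a set $Y'$ of size $d$ satisfying (ii). For $k\in Y$, take $Y'=Y$. For $k\notin Y$, take $Y'=Y_0\cup\{k\}$, which is shattered by $C\cup C'$. If a subcube shatters $Y'$, then by (i) each of its halves along $k$ contains a $Y_0$-cube of $K$. It then contains $C$ and $C'$, so it is $Q$.

Delete coordinate $k$ from $Q$, and let $K^k$ be the set of points both of whose extensions lie in $K$. This set is closed. We check the hypotheses for $K^k$ and $Y'\setminus\{k\}$.

- If $K^k$ shatters $Z$ in a subcube, then $K$ shatters $Z\cup\{k\}$ in the corresponding subcube of $Q$ with $k$ free. This gives (i) for $d-1$, and shows that no proper subcube shatters $Y'\setminus\{k\}$.
- Fixing any values on $Y'\setminus\{k\}$ leaves a subcube of $Q$ in which $K$ shatters $\{k\}$. By (i), it contains an edge of $K$ in direction $k$. So $K^k$ shatters $Y'\setminus\{k\}$.

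By induction each $K^k$ is antipodally invariant. Hence so is the set $K_1$ of points lying on an edge of $K$.

It remains to show that $K_1$ is dense in $K$. Take $w\in K$ and a finite set $J$ of coordinates. Let $Q_J$ be the subcube of points that agree with $w$ on $J$. If $K\cap Q_J$ has two points, then some singleton is shattered in $Q_J$, so $Q_J$ meets $K_1$ by (i).

Otherwise, shrink $J$ to a minimal set with $K\cap Q_J=\{w\}$. It is nonempty because $|K|\ge2$. For $k\in J$, the set $\{k\}$ is shattered in $Q_{J\setminus\{k\}}$, so this subcube contains an edge of $K$ in direction $k$. One end of the edge lies in $Q_J$ and therefore equals $w$. So $w\in K_1$.

Thus $K$ is the closure of $K_1$. The antipodal map is a homeomorphism, so $K$ is invariant. ∎

*Proof of Theorem 4.4.* Total asymmetry is preserved by complementing $L$. So is determinacy, by replacing each $U_i$ with its family of transversals. We may therefore assume that $L$ is closed.

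*Determined implies totally asymmetric.* Suppose $L\cap Q$ is antipodally invariant, nonempty and different from $Q$. Consider the sets $Y$ such that $L\cap Q$ contains a $Y$-cube. Along a chain of such sets, the closed nonempty sets
$$\{w\in Q:\text{the }Y\text{-subcube of }Q\text{ through }w\text{ lies in }L\}$$
decrease, so they have a common point. Since $L$ is closed, that point also works for the union of the chain.

By Zorn's lemma there is a maximal $Y$, with a $Y$-cube $C\subseteq L\cap Q$. As $L\cap Q\ne Q$, some free coordinate $k$ lies outside $Y$. Play on $Q$, with $\mathbf F$ owning $Y\cup\{k\}$ and $\mathbf T$ owning the other free coordinates. By maximality $\mathbf T$ does not win. Every box available to $\mathbf F$ meets $C$ or its antipode, so $\mathbf F$ does not win either.

*Totally asymmetric implies determined.* Suppose $U$ is undecided. For finite $J\subseteq N$, let $L_J$ be the projection of $L$ to $J$. Player $\mathbf F$ does not win $(U_i)_{i\in J}$ for $L_J$, since such a win would extend to $U$. If $\mathbf T$ won for every $J$, compactness of $\prod_iU_i$ would give sets $B_i\in U_i$ with $\prod_{i\in J}B_i\subseteq L_J$ for all $J$. As $L$ is closed, $\mathbf T$ would then win $U$. So some $L_J$ is not determined.

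Apply Lemma A.1 to this $L_J$, and let $Y$ be the set of coordinates owned by $\mathbf F$. Let $B$ be the product of the cube of that game with $\prod_{i\notin J}A_i$. Since neither player wins, $L$ shatters $Y$ in $B$ but does not strongly shatter it there.

Among all finite sets $Y$ and boxes $B$ with this property, choose $d=|Y|$ least. Then $d\ge1$. By compactness, shattering of $Y$ is preserved under intersections of chains of sub-boxes. So we may take $B$ minimal among the boxes in which $Y$ is shattered.

Fix $i\in Y$. By the choice of $d$, each half of $B$ along $i$ contains a $(Y\setminus\{i\})$-cube of $L$. The smallest box containing these two cubes is a cube, and $Y$ is shattered in it. Hence $B$ is a cube, and Lemma A.2 shows that $L\cap B$ is antipodally invariant. It is nonempty because $Y$ is shattered. It differs from $B$ because $Y$ is not strongly shattered. So $L$ is not totally asymmetric. ∎

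### A.2 Proof of Proposition 6.1

Adding a finite prefix does not change the value of a branch under $\mathcal B_L$. This gives monotonicity, and selectivity for branches in $p(M_1\cup M_2)^*K$. A branch in $p(M_1\cup M_2)^\omega$ repeats a fact infinitely often, so it has value $\mathbf u$. If there is such a branch, then $pM_1^\omega\cup pM_2^\omega$ is nonempty and its members also have value $\mathbf u$. Hence $\mathcal B_L$ is selective.

If a game $U$ is undecided for $L$, take the rules $y_{n,e}\leftarrow\{h_{n+1}\}$ and $h_n\leftarrow\{y_{n,e}:e\in E\}$ for $E\in U_n$. They violate Lemma 2.3(1) at $h_0$ with $\ell=\mathbf t$.

Now let $L$ be determined, and let $R$ be any rule set on $D$. It suffices to verify Lemma 2.3(1) for $\ell=\mathbf t$. The case $\ell=\mathbf u$ follows by applying this to $R^*$ and ${\sim}x$, because a refutation in $R^*$ contains a negated justification in $R$.

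Let $Z$ consist of $\mathbf t$ and the facts of $D$ with graph-like supported value $\mathbf t$. A single justification has value $\mathbf t$ from all of $Z\cap D$ and never leaves $Z$. This is the usual uniformisation argument (Emerson and Jutla 1991). Well-order the justifications, and at each fact use the first one that has value $\mathbf t$ from that fact. Along a branch the justification used can only move down in the order, so it is eventually constant.

Switching to this justification on reaching $Z$ shows:

> ($*$) If every branch from $x$ of some justification meets $Z$ or has value $\mathbf t$, then $x\in Z$.

In particular, every body of a fact in $D\setminus Z$ has an element outside $Z$. We construct a refutation with no branch of value $\mathbf t$ from $D\setminus Z$.

Call $y_{n,e}\in D\setminus Z$ *live* if it has a body $A$ with $A\setminus Z=\{h_{n+1}\}$. Call a body $A$ of $h_n\in D\setminus Z$ *live* if $A\setminus Z=\{y_{n,e}:e\in E\}$ for some $E$, with all these facts live. Let $U_n$ be the family of sets $E$ arising from live bodies of $h_n$. It is empty if $h_n\notin D\setminus Z$.

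We define sets $C_n\subseteq\{0,1\}$ in two cases.

- If infinitely many $U_n$ are empty, put $C_n=\{0,1\}$ for all $n$.
- Otherwise, take $m$ with $U_n\ne\emptyset$ for all $n\ge m$. Consider the game given by these $U_n$, with the first $m$ bits fixed. A win of $\mathbf T$ would give $h_m\in Z$ by ($*$), contradicting $U_m\ne\emptyset$. So $\mathbf F$ wins. Let $(C_n)_{n\ge m}$ be the winning transversals, and put $C_n=\{0,1\}$ for $n<m$.

From each body of each fact in $D\setminus Z$, select an element outside $Z$, subject to three requirements.

- At a fact $y_{n,e}$ that is not live, avoid $h_{n+1}$.
- From a body of $h_n$ that is not live, select an element other than a live $y_{n,e}$.
- From a live body of $h_n$, select some $y_{n,e}$ with $e\in C_n$.

Complete this arbitrarily on $Z\cap D$. Branches of the resulting refutation from $D\setminus Z$ stay outside $Z$, so none ends in $\mathbf t$. If such a branch contains $h_n\to y_{n,e}\to h_{n+1}$, then $U_n\ne\emptyset$ and $e\in C_n$. In the first case above, no branch therefore follows the ladder forever. In the second, any branch that does so reads a sequence that agrees, at almost all levels, with a point of the winning box of $\mathbf F$. As $L$ is a tail set, its value is not $\mathbf t$. ∎

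### A.3 Proof of Proposition 6.2

We identify elements of $2^\omega$ with subsets of $\omega$. The symbols $=^*$ and $\subseteq^*$ denote equality and inclusion up to finitely many elements.

Fix a computable bijection between finite binary strings and $\omega$. For $\beta\in2^\omega$, let $e_\beta(n)$ be the number of the prefix of $\beta$ of length $n$. Each $e_\beta$ is injective, and its range $E_\beta$ has finite intersection with $E_{\beta'}$ for $\beta'\ne\beta$. This is the standard almost disjoint family. We iterate it.

**Lemma A.3.** *There are a tail set $S\subseteq2^\omega$ and a surjection $\pi:S\to2^\omega$, invariant under finite changes, such that:*

1. *a cube containing two points of $S$ with different $\pi$-values contains points of $S$ with every $\pi$-value;*
2. *every infinite $X\subseteq\omega$ has a subset that is not of the form $b\cap X$ with $b\in S$;*
3. *the graph of $\pi$ is $\Sigma^0_2$.*

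*Proof.* For a finite sequence $s=(\beta_1,\dots,\beta_k)$ of elements of $2^\omega$, let $E_s$ be the range of $e_{\beta_1}\circ\dots\circ e_{\beta_k}$, with $E_\emptyset=\omega$. Each $E_s$ is infinite. If $s$ is a prefix of $t$, then $E_t\subseteq E_s$. If $s$ and $t$ are incomparable, then $E_s\cap E_t$ is finite.

By an *antichain* we mean a finite nonempty set of pairwise incomparable nonempty sequences. For an antichain $P$, put $E_P=\bigcup_{s\in P}E_s$. Let
$$S=\{b: b=^*E_P\text{ for some antichain }P\}.$$

If $s$ has no prefix in $P$, then $s$ has an extension incomparable with all of $P$: append an entry that occurs nowhere in $P$. Hence $E_{P'}\subseteq^*E_P$ forces every member of $P'$ to have a prefix in $P$. It follows that $b\in S$ determines its antichain $P$. Let $\pi(b)$ be the lexicographically least among the last entries of the longest members of $P$. Then $\pi(E_\beta)=\beta$, so $\pi$ is onto.

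(1) Let $b=^*E_P$ and $b'=^*E_{P'}$ have different $\pi$-values. By symmetry, assume that $b'\setminus b$ is infinite. Then some $s\in P'$ has no prefix in $P$. Given $\beta$, extend $s$ to a sequence $t$ that ends in $\beta$, is incomparable with all of $P$, and is longer than all members of $P$. Put
$$b''=b\cup(E_t\cap b').$$
Since $E_t\subseteq^*b'$, we have $b''=^*E_{P\cup\{t\}}$, so $\pi(b'')=\beta$. At each coordinate $b''$ agrees with $b$ or with $b'$, so it lies in every cube containing both.

(2) Start with $s_0=\emptyset$. As long as possible, extend $s_k$ by one entry to a sequence $s_{k+1}$ such that $X\cap E_{s_{k+1}}$ is infinite. If the process stops at $s_k$, let $X'=X\cap E_{s_k}$. Otherwise, let $X'=\{x_0<x_1<\cdots\}$ with $x_k\in X\cap E_{s_k}$.

In either case, $X'\subseteq^*E_s$ if $s$ is one of the $s_k$, and $X'\cap E_s$ is finite for every other $s$. So every $b\in S$ meets $X'$ in a finite or cofinite subset of $X'$. Any subset of $X'$ that is neither finite nor cofinite in $X'$ is as required.

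(3) Fix the number and lengths of the members of $P$, and a finite set $H$. The tuples of entries that form antichains make up an effectively open subset of a finite power of $2^\omega$. On this set the map $P\mapsto(E_P\mathbin{\triangle}H,\pi(E_P))$ is computable, since membership of a number in $E_s$ depends on finitely many bits of $s$. The graph of $\pi$ is the union of the images of these maps. It is therefore a union of a computable sequence of effectively compact sets. ∎

*Proof of Proposition 6.2.* By the normal form theorem (Moschovakis 2009), write $\varphi$ as $\forall\alpha\,\exists\beta\,\forall\gamma\,\Theta(\alpha,\beta,\gamma)$, with variables in $2^\omega$ and $\Theta$ a $\Sigma^0_2$ formula. We may assume that
$$\forall\alpha\,\forall\gamma\,\exists\beta\ \Theta(\alpha,\beta,\gamma).\tag{†}$$
To arrange this, replace $\Theta$ by "$\beta(0)\ne\gamma(0)$ or $\Theta(\alpha,\beta,\gamma')$", where $\gamma'$ is $\gamma$ without its first bit. This does not affect $\forall\gamma\,\Theta$.

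*The set.* For $a\subseteq\omega$, put $\operatorname{cod}(a)=\{\alpha:E_\alpha\subseteq^*a\}$. Interleave three sequences into one. Let $(a,b,c)\in L_\varphi$ if and only if

- $|\operatorname{cod}(a)|\ge2$, or
- $\operatorname{cod}(a)=\{\alpha\}$, $b\in S$, and either $c\notin S$ or $\Theta(\alpha,\pi(b),\pi(c))$.

This is a tail set, and membership is preserved when $a$ is enlarged. It equals $(K_1\setminus K_2)\cup K_3$, where

- $K_1$ says that $\operatorname{cod}(a)\ne\emptyset$ and $b\in S$;
- $K_2$ says that $c\in S$;
- $K_3$ says that $|\operatorname{cod}(a)|\ge2$, or that $b,c\in S$ and $\Theta(\alpha,\pi(b),\pi(c))$ holds for some $\alpha\in\operatorname{cod}(a)$.

These are tail sets. They are $\Sigma^0_2$, uniformly in $\varphi$, by Lemma A.3(3) and because $\Sigma^0_2$ sets are effectively closed under projection along the compact space $2^\omega$.

*Suppose $\varphi$ fails at $\alpha$.* Fix $a=E_\alpha$, so that $\operatorname{cod}(a)=\{\alpha\}$. Let $\mathbf T$ own all of $b$ and let $\mathbf F$ own all of $c$.

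A choice $b\notin S$ loses for $\mathbf T$. A choice $b\in S$ is defeated by any $c\in S$ with $\neg\Theta(\alpha,\pi(b),\pi(c))$, and such a $c$ exists because $\pi$ is onto. A choice $c\notin S$ of $\mathbf F$ is defeated by any $b\in S$. A choice $c\in S$ is defeated by some $b\in S$, by (†). So the game is undecided.

*Suppose $\varphi$ holds.* Take any game. The member $\{0,1\}$ of $U_i$ is redundant when $U_i$ contains a singleton, so we may assume that each coordinate is fixed or owned by a player.

Let $a^*$ be $1$ on the $a$-coordinates of $\mathbf T$, $0$ on those of $\mathbf F$, and as prescribed on the fixed ones. Player $\mathbf T$ can force $a\supseteq a^*$, and $\mathbf F$ can force $a\subseteq a^*$. So whoever wins the game on $(b,c)$ with $a=a^*$ wins the whole game.

That game is trivial unless $\operatorname{cod}(a^*)$ is a singleton $\{\alpha\}$. In this case, choose $\beta^*$ with $\forall\gamma\,\Theta(\alpha,\beta^*,\gamma)$. Let $Q_b$ and $Q_c$ be the cubes of values of $b$ and $c$ that respect the fixed coordinates.

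If $Q_b\cap S=\emptyset$, then $\mathbf F$ wins. If $\mathbf F$ owns infinitely many $b$-coordinates, then $\mathbf F$ forces $b\notin S$ by Lemma A.3(2), and again wins.

Otherwise, for any $b_0\in Q_b\cap S$, player $\mathbf T$ can force $b=^*b_0$ by copying $b_0$. If some such $b_0$ has $\pi(b_0)=\beta^*$, then $\mathbf T$ wins. If none does, Lemma A.3(1) shows that $\pi$ has a constant value $\beta$ on $Q_b\cap S$. Consider then the tail set
$$W=\{c\in S:\neg\Theta(\alpha,\beta,\pi(c))\}.$$

- If $Q_c\cap W=\emptyset$, or if $\mathbf T$ owns infinitely many $c$-coordinates, then $\mathbf T$ can force $c\notin W$, using Lemma A.3(2) in the latter case. As $\mathbf T$ can also force $b\in S$, player $\mathbf T$ wins.
- Otherwise $\mathbf F$ forces $c\in W$ by copying a point of $Q_c\cap W$. Every $b\in Q_b$ is outside $S$ or has $\pi(b)=\beta$, so $\mathbf F$ wins.

Every game is therefore decided. ∎

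### A.4 Proof of Theorem 6.5

*Upper bounds.* Only the prefix read by the circuit matters, so branches can be replaced by paths of polynomial length. Lemma 2.3(1) then puts the second problem in $\Pi^p_3$.

For the first problem, use Theorem 5.3. Boundedness says that for all nonempty sets $H(y)\subseteq G(y)$ and every branch of $H$, there are two choices in $\prod_yH(y)$ whose branches from the same start bound its value. Asymmetry says that for every cube with points on both sides of a threshold, some antipodal pair of the cube lies on opposite sides. Both statements are $\Pi^p_2$.

*Hardness.* Take $n$ levels of the ladder, identify $h_n$ with ${\sim}h_0$, and close the graph under negation. A branch from $h_0$ first reads $p\in\{0,1\}^n$ on the ladder, and then $q\in\{0,1\}^n$ on its negation. We map it to $\mathbf t$ or $\mathbf f$ according to a Boolean function $\chi(p,q)$. Branches from facts other than $h_0$ and ${\sim}h_0$ are mapped to $\mathbf u$.

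Up to redundant bodies, a complementary frame puts each level $i$ in one of these states:

- *fixed*: $p_i=q_i$ is a prescribed bit;
- *straight*: $\mathbf T$ owns $p_i$ and $\mathbf F$ owns $q_i$;
- *crossed*: $\mathbf F$ owns $p_i$ and $\mathbf T$ owns $q_i$.

All combinations occur, and the frame is consistent exactly when the resulting game for $\chi$ is decided.

Let $\forall\alpha\,\exists\beta\,\forall\gamma\,\psi$ be a quantified Boolean formula in which $\beta$ and $\gamma$ have $m$ bits each. First fix $\alpha$, and use three control levels, named $1,2,3$, and $m$ data levels. Define $\chi_\alpha(p,q)=0$ exactly in the following cases:

(a) $p$ is all zeros and $q$ is all ones;

(b) $p$ is not all zeros, $p_3=0$, and $q$ is all zeros;

(c) $p_3=1$, $q_3=0$, and $\psi(\alpha,\beta,\gamma)$ fails, where $\beta$ and $\gamma$ are the data bits of $p$ and $q$.

Suppose all levels are straight. Then $\mathbf F$ does not win, since $\chi_\alpha(q,q)=1$ for every $q$. By (a) and (b), a win of $\mathbf T$ needs $p_3=1$. By (c), $\mathbf T$ therefore wins exactly when $\exists\beta\,\forall\gamma\,\psi$.

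In every other frame $\mathbf T$ wins. Let $\mathbf T$ play $p_i=0$ on straight levels and $q_i=1$ on crossed ones. Then $p\le q$ coordinatewise, which excludes (b) and (c). If some level is fixed, (a) is excluded too. If none is fixed, some level is crossed. Choose $j\in\{1,2\}$ such that a level other than $j$ is crossed, and reverse the move of $\mathbf T$ at $j$. Now $(p_j,q_j)\ne(0,1)$, the vector $q$ is not all zeros, and $p_3\le q_3$. This excludes (a), (b) and (c), respectively.

Finally, add two levels for each bit of $\alpha$, and ignore their $q$-bits. If some of these pairs have equal $p$-bits, let $\chi$ be the common bit of the first such pair. Otherwise, read $\alpha$ from the first bit of each pair and let $\chi=\chi_\alpha$.

The function $\chi$ is increasing in the new $p$-bits. As with $a^*$ in A.3, each game reduces to one in which they are fixed, and hence to a constant function or to some $\chi_\alpha$. Conversely, every $\alpha$ is obtained by fixing them. So all complementary frames over the graph are consistent if and only if $\forall\alpha\,\exists\beta\,\forall\gamma\,\psi$. The graph and the circuit are computable in polynomial time. ∎
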